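\documentclass[letterpaper,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\odd}{\mathrm{odd}}
\newcommand{\T}{\mathbb{T}}

\title{A short proof of the interval phase limitations of
Zames-Falb multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Carrasco and Heath, extending work of Megretski, limit the phase
of a Zames-Falb multiplier on two frequency intervals in continuous
time and on one interval in discrete time. These limitations are proved
here with the same constants by one short argument, which serves both
time domains and both the odd and the non-odd class. Finiteness of the
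constants, which in continuous time assumes the original choice of
weights, is deduced from two elementary trigonometric inequalities. No
series expansion or compactness argument is used, and the result is an
explicit bound. In discrete time, the constants for an interval
$[a,b]\subseteq[0,\pi]$ are at most $4/(b-a)$.
\end{abstract}

\section{Introduction}

Consider a stable LTI plant $G$ in negative feedback with a memoryless
nonlinearity whose slope lies in $[0,k]$. A standard way to certify
absolute stability of the loop \cite{OShea,ZF,WB} is to find a
Zames-Falb multiplier $M$ and a $\delta>0$ with
\begin{equation}
\re\{M(1+kG)\}\geq\delta
\end{equation}
at every frequency. Wherever the phase of $1+kG$ leaves
$(-90^\circ,90^\circ)$, the multiplier has to supply the difference. A
limit on the phase it can supply may therefore show that the search for
a multiplier must fail.

Megretski \cite{Meg} found such a limit for a pair of frequency
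intervals in continuous time. Wang, Carrasco and Heath \cite{WCH}
allowed general pairs of intervals, separated the odd class from the
non-odd class, and showed that one interval is enough in discrete time.
Their proof has two parts. In the first, the phase conditions are
integrated and the constant term is distributed over the impulse
response; the sign of the resulting integrand is then examined for each
class in each time domain. In the second, the constants are shown to be
finite by means of series expansions at zero, limits at infinity and,
implicitly, compactness in between.

Limitations at isolated frequencies come from duality
\cite{JL,ZCH,HCZ}; see also \cite{HC} for nonlinearities with monotone
bounds. The interval theorems are quoted from \cite{WCH} in both
\cite{ZCH} and \cite{HCZ}, and the latter recovers its limitation at
harmonics by shrinking the intervals. All these results concern the
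existence of multipliers. Kharitenko \cite{Kh} has shown that a
discrete-time loop can be absolutely stable when no suitable Zames-Falb
multiplier exists.

This paper simplifies both parts of the proof in \cite{WCH}. For the
first part, we read the integrated phase condition as saying that a
weighted average of one function exceeds a positive number. Some value
of the function must then exceed that number in size, and this is
already the conclusion. For the second part, we use an inequality
between the sine and cosine integrals over an interval
(Lemma~\ref{lem:int}). It settles discrete time, and all delays in
continuous time except the short ones. These are handled by
$x-\sin x\leq1-\cos x$ on $[0,1]$. Table~\ref{tab} lists the statements
recovered. No result from the multiplier literature is used in the
proofs.

Several ideas are inherited. Integrating over the intervals, with
weights that cancel the first moment, is Megretski's method as
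presented in \cite{WCH}. The reduction to a single delay underlies
\cite{WCH} and is explicit, for finitely many frequencies, in
\cite[Thm.~4]{ZCH} and \cite[Thms.~1a, 1b]{HCZ}. Thus our first part is
a more direct use of a known principle, while our second part is a
different argument. Subtracting a linear term for short delays only is
a familiar device from the theory of characteristic functions
\cite[Ch.~XVII]{Feller}. We have not seen the explicit bounds
\eqref{eq:cbound} and \eqref{eq:dbound} elsewhere.

\begin{table}[t]
\centering
\caption{Statements of \cite{WCH} and their counterparts here.}
\label{tab}
\begin{tabular}{|l|l|l|}\hline
Statement & In \cite{WCH} & Here\\ \hline
Continuous-time limitation & Thm.~III.4 & Thm.~\ref{thm:ct}\\
Discrete-time limitation & Thm.~IV.3 & Thm.~\ref{thm:dt}\\
Integral form & Thm.~IV.5 & Prop.~\ref{prop:int}\\ \hline
Finiteness, continuous time & Lem.~III.2 & Lem.~\ref{lem:ct}\\
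Finiteness, discrete time & Lem.~IV.2 & Lem.~\ref{lem:dt}\\ \hline
\end{tabular}
\end{table}

\section{Notation and preliminary results}

\subsection{Zames-Falb multipliers}

The time axis $\T$ is either $\mathbb R$ or $\mathbb Z$. We write
$M(\omega)$ for the frequency response, that is, the value of the
transfer function at $j\omega$ or at $e^{j\omega}$ respectively. The
total variation of a real Borel measure $h$ on $\T$ is denoted by
$\|h\|$. For an integrable function this is the $\mathcal L_1$ norm,
and for a sequence it is the $\ell_1$ norm.

\begin{defn}\label{def:M}
The class $\mathcal M_{\odd}$ consists of the multipliers
\begin{equation}\label{eq:M}
M(\omega)=1-\int_{\T}e^{-j\omega t}\,dh(t),\qquad \|h\|\leq1.
\end{equation}
Those with $h\geq0$ form the subclass $\mathcal M$.
\end{defn}

The larger class is the one used for odd nonlinearities. In \cite{WCH}
it is further required that $\|h\|<1$, that $h$ be a function plus
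impulses in continuous time, and that $h(\{0\})=0$ in discrete time.
We need none of these restrictions.

\subsection{An inequality over one interval}

\begin{lem}\label{lem:int}
For any real interval $I$ of finite length $\ell>0$ and any $t>0$,
\begin{equation}\label{eq:key}
\frac{\ell t}{4}\left|\int_I\sin\omega t\,d\omega\right|
+\left|\int_I\cos\omega t\,d\omega\right|\leq\ell .
\end{equation}
\end{lem}

The proof is in Section~\ref{app:int}.

\section{Continuous-time phase limitations}\label{sec:ct}

\subsection{Phase limitations}

\begin{defn}\label{def:ct}
Given $0<a<b<c<d$ and $\kappa,\lambda,\mu>0$, put
\begin{align}
\psi(t)&=\lambda\int_a^b\sin\omega t\,d\omega
        -\mu\int_c^d\sin\omega t\,d\omega,\label{eq:psi}\\
\chi(t)&=\lambda\int_a^b\cos\omega t\,d\omega
        +\kappa\mu\int_c^d\cos\omega t\,d\omega,\\
\phi(t)&=\chi(0)-\chi(t),\qquad
\tilde\phi(t)=\chi(0)-|\chi(t)|,\label{eq:phi}
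\end{align}
and
\begin{equation}
\rho^c=\sup_{t>0}\frac{|\psi(t)|}{\phi(t)},\qquad
\rho^c_{\odd}=\sup_{t>0}\frac{|\psi(t)|}{\tilde\phi(t)}.
\end{equation}
\end{defn}

Evaluating the integrals gives exactly the functions and constants of
\cite[Def.~III.1]{WCH}, where $-\chi$ is called $\phi_1$. The functions
$|\psi|$, $\phi$ and $\tilde\phi$ are even and vanish at $0$. For
$t\neq0$ we have $\phi(t)\geq\tilde\phi(t)>0$, because
$|\cos\omega t|<1$ at all but finitely many points of each interval.

\begin{lem}\label{lem:ct}
Assume that the weights satisfy
\begin{equation}\label{eq:bal}
\lambda(b^2-a^2)=\mu(d^2-c^2),
\end{equation}
and let $m=\min\{b-a,\ \kappa(d-c)\}$. Then
\begin{equation}\label{eq:cbound}
\rho^c\leq\rho^c_{\odd}\leq 4d/m .
\end{equation}
\end{lem}

The proof is in Section~\ref{app:fin}.

\begin{thm}[Continuous time, \cite{WCH}]\label{thm:ct}
Take $\T=\mathbb R$, the data of Definition~\ref{def:ct}, and $\rho>0$.
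If a multiplier $M$ satisfies
\begin{align}
\im M(\omega)&>\rho\re M(\omega)&&\text{on }[a,b],\label{eq:h1}\\
\im M(\omega)&<-\kappa\rho\re M(\omega)&&\text{on }[c,d],\label{eq:h2}
\end{align}
then
\begin{enumerate}
\item[(i)] $M\in\mathcal M$ implies $\rho<\rho^c$;
\item[(ii)] $M\in\mathcal M_{\odd}$ implies $\rho<\rho^c_{\odd}$.
\end{enumerate}
\end{thm}

The proof is in Section~\ref{app:main}. It holds for all positive
weights; condition \eqref{eq:bal} is needed only for finiteness.

\begin{rem}\label{rem:sign}
Reversing time in $h$ conjugates $M$ and preserves both classes. The
theorem therefore also holds with $-\im M$ in place of $\im M$ in both
\eqref{eq:h1} and \eqref{eq:h2}.
\end{rem}

\subsection{Numerical example}

For the intervals $[1.6,2.25]$ and $[3.36,4.725]$ with $\kappa=1$, the
value $\rho^c_{\odd}\approx1.49$ is reported in \cite{WCH}, whereas
$4d/m\approx29.1$. So \eqref{eq:cbound} can be very conservative. Its
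role is to prove finiteness, and Theorem~\ref{thm:ct} retains the exact
constants.

\section{Discrete-time phase limitations}

\subsection{Phase limitations}

\begin{defn}\label{def:dt}
Given $0\leq a<b\leq\pi$, define $\psi$, $\chi$, $\phi$ and
$\tilde\phi$ by \eqref{eq:psi}--\eqref{eq:phi} with $\lambda=1$ and
$\mu=0$, so that the second interval is absent. With $n$ ranging over
the integers, put
\begin{equation}
\rho^d=\sup_{n\geq1}\frac{|\psi(n)|}{\phi(n)},\qquad
\rho^d_{\odd}=\sup_{n\geq1}\frac{|\psi(n)|}{\tilde\phi(n)}.
\end{equation}
\end{defn}

These are the constants of \cite[Def.~IV.1]{WCH}. The symmetry and
positivity noted after Definition~\ref{def:ct} still hold.

\begin{lem}\label{lem:dt}
For every $n\geq1$,
\begin{equation}\label{eq:dbound}
\frac{|\psi(n)|}{\phi(n)}\leq\frac{|\psi(n)|}{\tilde\phi(n)}
\leq\frac{4}{(b-a)n}.
\end{equation}
In particular both suprema are attained, and
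$\rho^d\leq\rho^d_{\odd}\leq4/(b-a)$.
\end{lem}

The proof is in Section~\ref{app:fin}.

\begin{thm}[Discrete time, \cite{WCH}]\label{thm:dt}
Take $\T=\mathbb Z$, the data of Definition~\ref{def:dt}, and $\rho>0$.
If a multiplier $M$ satisfies \eqref{eq:h1}, then
\begin{enumerate}
\item[(i)] $M\in\mathcal M$ implies $\rho<\rho^d$;
\item[(ii)] $M\in\mathcal M_{\odd}$ implies $\rho<\rho^d_{\odd}$.
\end{enumerate}
\end{thm}

The proof is in Section~\ref{app:main}. Remark~\ref{rem:sign} applies
here too.

\begin{rem}
The number $4$ in Lemma~\ref{lem:dt} cannot be lowered below $3$.
Indeed, for $a=0$ and $n=1$ both ratios equal
$(1-\cos b)/(b-\sin b)$, which is asymptotic to $3/b$ as $b\to0$.
\end{rem}

\subsection{Integral bound and single delays}

In either time domain, the phase conditions enter the proof only
through their consequence
\begin{multline}\label{eq:L}
L(M):=\lambda\int_a^b(\im M-\rho\re M)\,d\omega\\
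-\mu\int_c^d(\im M+\kappa\rho\re M)\,d\omega>0 .
\end{multline}
For $\lambda=1$ and $\mu=0$ this is the hypothesis of
\cite[Thm.~IV.5]{WCH}. The constants are the best possible for this
weaker condition; compare \cite[Prop.~IV.7]{WCH}.

\begin{prop}\label{prop:int}
Let $\rho>0$. In the setting of Theorem~\ref{thm:dt}, condition
\eqref{eq:L} holds for some $M\in\mathcal M$ if and only if
$\rho<\rho^d$, and for some $M\in\mathcal M_{\odd}$ if and only if
$\rho<\rho^d_{\odd}$. The same is true in the setting of
Theorem~\ref{thm:ct}, with $\rho^c$ and $\rho^c_{\odd}$. When such an
$M$ exists, it may be taken to be $1-re^{-j\omega t}$ with $-1<r<1$ and
$t\in\T\setminus\{0\}$.
\end{prop}

The proof is in Section~\ref{app:prop}.

\subsection{Finite search and numerical example}

Suppose that a search for $\rho^d$ or $\rho^d_{\odd}$ has found a ratio
$q>0$. By \eqref{eq:dbound}, all indices $n>4/((b-a)q)$ can be skipped.
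A finite search thus needs no separate estimate.

For $[a,b]=[0.7,0.75]$, the search range given by
\cite[Lem.~IV.11]{WCH} is $n\leq55$. Here the first ratio
$|\psi(1)|/\phi(1)\approx2.64$ gives $n\leq30$. Once the search reaches
$|\psi(9)|/\phi(9)\approx6.37$, the range shrinks to $n\leq12$.

\section{Conclusions}

The four interval limitations of \cite{WCH} follow from one averaging
step, which selects a single delay. Their constants are finite for two
reasons. A long delay cannot sustain a large phase across an interval.
A short delay, which occurs only in continuous time, has an imaginary
part that is nearly linear in frequency, and the weights \eqref{eq:bal}
cancel the linear term. Both statements are explicit inequalities. They
do not indicate which intervals are most useful for a given plant, a
question raised in \cite{WCH} that we have not addressed.

\section{Appendix}

\subsection{Proof of Theorems~\ref{thm:ct} and~\ref{thm:dt}}
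\label{app:main}

By \eqref{eq:M}, $\im M=\int\sin\omega t\,dh$ and
$\re M=1-\int\cos\omega t\,dh$. The integrands are bounded, so Fubini's
theorem turns \eqref{eq:L} into
\begin{equation}\label{eq:avg}
0<L(M)=\int_{\T}(\psi+\rho\chi)\,dh-\rho\chi(0).
\end{equation}
Since $\|h\|\leq1$ and $\rho\chi(0)>0$, some $t\in\T$ has
\[
|\psi(t)+\rho\chi(t)|>\rho\chi(0),
\]
and if $h\geq0$ then some $t\in\T$ satisfies this without the modulus.
The first inequality gives $|\psi(t)|>\rho\tilde\phi(t)$ and the second
gives $|\psi(t)|>\rho\phi(t)$. Neither holds at $t=0$, so by evenness
we may take $t>0$. Dividing by $\tilde\phi(t)$ proves (ii), and
dividing by $\phi(t)$ proves (i).\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:int}}\label{app:int}

Let $\omega_0$ be the midpoint of $I$, and put $u=\omega_0t$ and
$y=\ell t/4$. Then
\[
\int_Ie^{j\omega t}\,d\omega=\ell se^{ju},\qquad
s=\frac{\sin y\cos y}{y}.
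\]
Here $|ys|\leq|\sin y|$ and $|s|\leq|\cos y|$. By Cauchy--Schwarz, the
left side of \eqref{eq:key} is therefore at most
\[
\ell\bigl(|\sin y|\,|\sin u|+|\cos y|\,|\cos u|\bigr)\leq\ell .
\]
This is the claim.\hfill$\blacksquare$

\subsection{Proof of Lemmas~\ref{lem:ct} and~\ref{lem:dt}}
\label{app:fin}

In discrete time set $m=b-a$ and omit the second interval. Apply
\eqref{eq:key} to $[a,b]$ and $[c,d]$, and add the results with weights
$\lambda$ and $\kappa\mu$. The triangle inequality gives
$\frac{mt}{4}|\psi(t)|+|\chi(t)|\leq\chi(0)$, and hence
\begin{equation}\label{eq:long}
\frac{|\psi(t)|}{\phi(t)}\leq\frac{|\psi(t)|}{\tilde\phi(t)}
\leq\frac{4}{mt}\qquad(t>0).
\end{equation}
This proves Lemma~\ref{lem:dt}, because a non-negative sequence that
tends to zero has a largest term. In continuous time it gives the bound
$4d/m$ for all $t\geq1/d$.

Now let $0<t<1/d$, so that $x=\omega t$ lies in $[0,1]$ on both
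intervals. On $[0,1]$ we have
$\sin x+\cos x\geq\sin^2x+\cos^2x=1$. Thus $0\leq1-\cos x\leq\sin x$,
which integrates to
\[
0\leq x-\sin x\leq1-\cos x .
\]
By \eqref{eq:bal}, replacing $\sin\omega t$ with
$\sin\omega t-\omega t$ in \eqref{eq:psi} does not change $\psi(t)$.
Hence
\begin{align*}
|\psi(t)|&\leq\lambda\!\int_a^b\!(1-\cos\omega t)\,d\omega
+\mu\!\int_c^d\!(1-\cos\omega t)\,d\omega\\
&\leq\max\{1,1/\kappa\}\,\phi(t).
\end{align*}
Here $\phi(t)=\tilde\phi(t)$, since $\chi(t)>0$. Also
$\max\{1,1/\kappa\}\leq d/m$, since $m\leq d$ and $m\leq\kappa d$. This
proves \eqref{eq:cbound}.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:int}}\label{app:prop}

Necessity was proved in Section~\ref{app:main}. For the converse, let
$\rho$ be below the relevant constant. For $\mathcal M$, choose
$t\in\T\setminus\{0\}$ with $|\psi(t)|>\rho\phi(t)$ and put $\sigma=1$.
For $\mathcal M_{\odd}$, choose $t\in\T\setminus\{0\}$ with
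$|\psi(t)|>\rho\tilde\phi(t)$, and $\sigma=\pm1$ with
$\sigma\chi(t)=|\chi(t)|$. As $\psi$ is odd and $\chi$ is even, we may
change the sign of $t$ to obtain $\sigma\psi(t)=|\psi(t)|$. The
identity in \eqref{eq:avg} gives
\[
L(1-re^{-j\omega t})=r\psi(t)-\rho\bigl(\chi(0)-r\chi(t)\bigr).
\]
This is positive at $r=\sigma$, and so also at
$r=(1-\varepsilon)\sigma$ for small
$\varepsilon>0$.\hfill$\blacksquare$

\end{document}
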